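# Reducing AUC Optimization with a Reject Option to Classification: The Optimal Rate $1/n^2$ for a Known Instance Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker with a reject option may decline to order a pair of instances at a cost $d<1/2$. In the framework of Shen, Yang, and Gao (2020), a single score function both ranks and rejects. A classifier trained on pairs is far more flexible, but its decisions need not form an order. We determine how much is lost by converting such a classifier into a score when the instance distribution is known, as it is when the list to be ranked is given. Our algorithm converts any pairwise rule using $n$ random labeled examples in expectation. For a fixed reject cost and class prior, the expected risk increases by only $O(1/n^2)$, with no assumption on the rule or the label noise. This rate is optimal, even for algorithms that choose their label queries adaptively. Knowledge of the instance distribution cannot simply be dropped: from $n$ labeled examples alone, the worst-case increase is $\Omega(n^{-3/2})$.

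## Introduction

When patients or job candidates are ranked, leaving two cases unordered can be better than ordering them wrongly. Shen, Yang, and Gao (2020) formalized this as AUC optimization with a reject option. A mis-ranked pair of a positive and a negative instance costs $1$, a rejected pair costs $d$, and a pair is rejected when its two scores are close. They showed that the Bayes optimal rule has this form. They also gave an online algorithm for linear scores, with a regret bound for a square surrogate loss.

The form of the Bayes rule justifies using one score when the conditional probability can be learned accurately. Otherwise, the best available predictor may be a classifier that examines two instances jointly, or an ensemble that rejects a pair when its members disagree. Such a rule may contain cycles, and it may reject in patterns that no score can express. Can it always be replaced by a score that is equally good?

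Without rejection, the answer is yes. Ailon and Mohri (2008) proved that running QuickSort on a given list, with any pairwise classifier as the comparator, preserves the AUC in expectation. Their reduction needs no labels. With rejection, the loss contains a quadratic interaction between the labels of different instances, and their argument no longer applies. To our knowledge, no counterpart has been found.

This work gives the counterpart and determines its optimal rate. The contributions, for any fixed $d\in(0,1/2)$, are as follows:

- Given the instance distribution, we convert any pairwise rule into a score function using $n$ random labeled examples in expectation. The expected risk increases by at most $C_d/(p(1-p)n^2)$, where $p$ is the class prior and $C_d$ depends only on $d$. A hard limit of $n$ examples costs a factor $O(\ln^2 n)$. The algorithm takes expected polynomial time on a finite list.
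- We prove a matching $\Omega(1/n^2)$ lower bound. It holds for adaptive label queries and for input rules that are already partial orders. In particular, no lossless label-free reduction exists once $d<1/2$.
- We prove an $\Omega(n^{-3/2})$ lower bound for algorithms that see $n$ labeled examples and have no other knowledge of the instance distribution.

The rate $1/n^2$ is far below the accuracy $1/\sqrt n$ with which $n$ labels can estimate a risk. Our algorithm does not estimate the risk. It uses labels to make random changes to the rule whose expected effect is exactly linear in the conditional probability, and it controls linear effects without labels. Guarantees for classification with a reject option, including fast rates, then transfer to a single score under the true ranking loss.

## Related Work

Classification with a reject option goes back to Chow (1970). Plug-in rules and surrogate losses were analyzed by Herbei and Wegkamp (2006), Bartlett and Wegkamp (2008), and Cortes, DeSalvo, and Mohri (2016). Bousquet and Zhivotovskiy (2021) showed that rejection gives fast agnostic rates.

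For ranking with abstention, Cheng et al. (2010) threshold pairwise preferences and then repair them into a partial order. Mao, Mohri, and Zhong (2023) prove consistency bounds when pairs are rejected by their distance in the input space. Ferrara et al. (2025) characterize optimal rejection for a fixed ranker under a coverage constraint. None of these works bounds the cost of replacing an arbitrary pairwise rule by a score. Relations given by a score and a threshold are the semiorders of Luce (1956) and Scott and Suppes (1958).

The closest results are the reductions of ranking to classification without rejection. Balcan et al. (2008) obtained regret factor $2$, and Ailon and Mohri (2008) obtained factor $1$. Our Eqn. (2) plays the role of the three-point identity in the latter work. We also borrow three standard ideas: repairing a non-monotone array along its lines (Dodis et al. 1999), simulating a nonlinear function of a coin's bias with a random number of tosses (Keane and O'Brien 1994), and using online gradient steps (Zinkevich 2003) for approachability (Abernethy, Bartlett, and Hazan 2011).

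We next fix the notation, present the reduction, and prove the upper and lower bounds.

## Preliminaries

Let $\mathcal X$ be a Borel subset of a Euclidean space, and let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$. Write $\mu$ for its instance distribution, $\eta(x)=\Pr[y=+1\mid x]$, and $p=\Pr[y=+1]\in(0,1)$. Let $x^+$ and $x^-$ be independent draws from the two class-conditional distributions. All integrals, norms and inner products are taken with respect to $\mu$, and all functions are measurable.

A *pairwise rule* is a function $h:\mathcal X^2\to\{0,1\}$, where $h(x,x')=1$ means that $x$ is ranked above $x'$. The pair is rejected when $h(x,x')=h(x',x)=0$. For $d\in(0,1/2)$, the risk is
$$R(h)=E\big[h(x^-,x^+)+d\,\big(1-h(x^+,x^-)-h(x^-,x^+)\big)\big].$$
We use this formula even when $h$ asserts both orders of a pair.

A score function $f:\mathcal X\to\mathbb R$ defines the rule
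$$h_f(x,x')=\mathbb I[f(x)-f(x')>\tau],\qquad \tau=\ln\frac{1-d}{d},$$
and we write $R(f)=R(h_f)$. This is exactly the risk of Shen, Yang, and Gao (2020) for the score $-e^{-f}$ with their reject function.

For a bounded kernel $\beta:\mathcal X^2\to\mathbb R$, define its *gain* by
$$G(\beta)=\iint\beta(x,x')\,M(\eta(x),\eta(x')),\qquad M(u,v)=d\,u(1-v)-(1-d)(1-u)v.$$
Then
$$R(h)=d-\frac{G(h)}{p(1-p)}.\tag{1}$$
Put $\omega(u)=d+(1-2d)(1-u)$, so that $M(u,v)=du-v\,\omega(u)$. Direct expansion gives
$$\omega(u')M(u,v)-\omega(u)M(u',v)=d(1-d)(u-u'),\tag{2}$$
$$M(u,v)=d(u-v)-(1-2d)(1-u)v\le d(u-v),\tag{3}$$
$$M(u,v)=M(1-v,1-u).\tag{4}$$

Except in Theorem 7, the algorithm knows $\mu$ but not $\eta$. An important case is a given list of $N$ instances with hidden labels. There $\mu$ is uniform, $R$ is the empirical risk of the list, and drawing an example reveals the label of a random item.

## Reduction to a Single Score

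Fix an integer $m\ge1$, and set
$$\lambda=\frac{1-2d}{d},\qquad A=\lceil 9/d\rceil^4.$$
A *batch* is a sequence of i.i.d. examples from $\mathcal D$ whose length is an independent geometric variable on $\{0,1,\dots\}$ with mean $\lambda m$.

We may assume that $\mu$ is either nonatomic or uniform on a finite set whose size is divisible by $m$. To arrange this, replace each atom by an interval of copies or, for a list, by $m$ copies. Assign each example to a random copy. At the end, give each atom the score of an independently chosen random copy. This preserves the expected gain on pairs of distinct instances. It cannot decrease the gain on identical pairs, since $M(u,u)\le0$.

Consider a rule $h$ and a function $\phi:\mathcal X\to[0,1]$, which we regard as a guess of $\eta$. A *certificate* for $(h,\phi)$ consists of a score function $f$, a function $b:\mathcal X\to[-A,A]$, and a kernel $\beta$. The functions $f$ and $b$ are computed from $h,\phi,\mu$ alone, while $\beta$ may also depend on one batch. We require:

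- **(C1)** $|h-h_f|\le(2h-1)\beta\le A$ everywhere, for every batch;
- **(C2)** $E\,G(\beta)\le\langle b,\eta\rangle$ for every $\eta$;
- **(C3)** $\langle b,\phi\rangle\le36/m^2$.

By (C1), $\beta$ is the change $h-h_f$ plus a remainder that can be realized by randomly flipping values of $h$. By (C2), the combined cost has a linear upper bound. By (C3), this bound is small if the guess is correct. Lemma 3 below constructs a certificate for every $(h,\phi)$.

Algorithm 1 first produces certificates whose average linear bound is small for all $\eta$. It then either returns one of their scores, or applies the flips and starts again.

---

**Algorithm 1** Conversion of a pairwise rule into a score

**Input:** a rule $h$, the distribution $\mu$, the cost $d$ and the integer $m$.

**Initialization:** set $T=A^2m^4$ and $\gamma=1/(2A^2m^2)$.

**Repeat:**

1. Set $\phi_1\equiv1/2$.
2. For $t=1,\dots,T$, compute a certificate $(f_t,b_t,\beta_t)$ for $(h,\phi_t)$, and let $\phi_{t+1}$ be $\phi_t+\gamma b_t$ clipped to $[0,1]$.
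3. Draw $t$ uniformly from $\{1,\dots,T\}$. With probability $1/(A+1)$, **return** $f_t$.
4. Otherwise, draw a fresh batch and a uniform $\xi\in(0,A)$. Flip $h$ at every pair where $(2h-1)\beta_t-|h-h_{f_t}|>\xi$.

---

Only Step 4 reads labels.

## Main Theoretical Analysis

We first construct certificates. Fix $h$ and $\phi$. Order $\mathcal X$ by increasing $\phi$, breaking ties by a fixed Borel injection into $\mathbb R$. Split this order into consecutive *cells* $I_1,\dots,I_m$ of mass $1/m$. We call $(x,x')$ the *entry* in row $x$ and column $x'$.

A *move* is a kernel $\beta$, possibly depending on the batch, together with a function $b$ computed without labels, such that (C2) holds. Its *price* is $\langle b,\phi\rangle$, and its *size* is the supremum of $|\beta|$ and $|b|$. Sums and positive multiples of moves are moves.

We use two statistics of the batch. For $W\subseteq I_i$, let
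$$\Omega(W)=dm\,\mu(W)+(1-d)\,\mathbb I[\text{the first example in }I_i\text{ exists, is negative, and lies in }W],$$
$$\alpha_i=\frac1{1-d}+\frac1d\,\mathbb I[I_i\text{ contains an example, and all its examples are positive}].$$
They satisfy $dm\,\mu(W)\le\Omega(W)\le1$ and $1\le\alpha_i\le2/d$.

**Lemma 1.** *The following are moves.*

*(a) Column exchange. In each column $x'$, choose sets $W,Z$ contained in two different cells. The sets may depend on $x'$ and may be empty. Take*
$$\beta(\cdot,x')=\frac2d\big[\Omega(Z)\mathbb I_W-\Omega(W)\mathbb I_Z\big],\qquad b=2(1-d)m\int\big[\mu(Z)\mathbb I_W-\mu(W)\mathbb I_Z\big]\,\mu(\mathrm dx').$$
*The price is nonpositive if $W$ lies below $Z$ in every column.*

*(b) Row exchange. Choose a cell $I_i$ and disjoint sets $W,Z$ of equal mass. Take*
$$\beta(x,x')=\alpha_i\,\mathbb I_{I_i}(x)\,\big[\mathbb I_W(x')-\mathbb I_Z(x')\big],\qquad b=(\mathbb I_Z-\mathbb I_W)/m.$$
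*The price is nonpositive if $Z$ lies below $W$.*

*(c) Deletion. For $H\subseteq\mathcal X^2$, the kernel $\mathbb I_H$ gives a move of size at most $1$ and price $d\iint_H(\phi(x)-\phi(x'))$.*

*Proof.* A batch avoids an event of probability $q$ with probability $1/(1+\lambda mq)$. Hence $I_i$ contains no example with probability $1/(1+\lambda)=d/(1-d)$. Otherwise, its first example has law $\mathcal D$ conditioned on $I_i$. Therefore
$$E\,\Omega(W)=dm\,\mu(W)+(1-2d)\,m\int_W(1-\eta)=m\int_W\omega(\eta).$$
In (a), the expected gain of column $x'$ is thus
$$\frac{2m}d\int_{w\in W}\int_{z\in Z}\Big[\omega(\eta(z))M(\eta(w),\eta(x'))-\omega(\eta(w))M(\eta(z),\eta(x'))\Big].$$
By Eqn. (2), this equals $2(1-d)m\int_{w\in W}\int_{z\in Z}(\eta(w)-\eta(z))$. Integrating over $x'$ gives $\langle b,\eta\rangle$.

For (b), let $\bar\eta_i$ be the mean of $\eta$ on $I_i$. The cell contains no negative example with probability $1/(1+\lambda(1-\bar\eta_i))=d/\omega(\bar\eta_i)$. Hence
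$$E\alpha_i=\frac1{1-d}+\frac1d\Big(\frac d{\omega(\bar\eta_i)}-\frac d{1-d}\Big)=\frac1{\omega(\bar\eta_i)}.$$
Since $\omega$ is affine and $\mu(W)=\mu(Z)$,
$$E\,G(\beta)=\frac1{m\,\omega(\bar\eta_i)}\int(\mathbb I_W-\mathbb I_Z)\big(d\bar\eta_i-\omega(\bar\eta_i)\,\eta\big)=\langle b,\eta\rangle.$$
Both claims about prices hold because $\phi$ is nondecreasing in the order.

Part (c) follows from Eqn. (3), with $b(x)=d\int[\mathbb I_H(x,x')-\mathbb I_H(x',x)]\,\mu(\mathrm dx')$. □

Each exchange has a *mirror image*, obtained by transposing kernels, reversing the order, flipping the labels, and replacing $\phi$ by $1-\phi$. By Eqn. (4), its expected gain is $\langle b,1-\eta\rangle$. This equals $\langle-b,\eta\rangle$, because $\int b=0$ for exchanges. Mirror images are therefore moves, with the same bounds on price and size.

We apply moves in stages and maintain a growing set of *free* entries, initially empty. These are the entries where the output may differ from $h$. An entry is *high* if it is free or has $h=1$. It is *low* if it is free or has $h=0$.

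A move is *admissible* if, for every batch, its kernel is positive only at high entries and negative only at low entries, as they stand at the start of the stage. It *frees* each entry at which $|\beta|\ge1$ for every batch. Admissible kernels cannot cancel at an entry that is not yet free. A sum of admissible moves is therefore admissible and frees every new entry that one of its terms frees.

**Lemma 2.** *In a given column, let $P$ and $Q$ be disjoint families of cells. Suppose that at least half of each cell in $P$ is high, and at least half of each cell in $Q$ is low. Then admissible column exchanges of nonpositive price make the top $|P|-1$ cells entirely high and the bottom $|Q|-1$ cells entirely low. Doing this in all columns is a move of size at most $4/d$.*

*Proof.* For $1\le j<|P|$, take the $j$-th highest cell as a target. Its partner is the $(j+1)$-th highest member of $P$, which lies strictly below it. Let $W$ be the high part of the partner, and let $Z$ be the part of the target that is not high. The exchange is admissible and has nonpositive price. It frees $Z$, because $\Omega(W)\ge d/2$.

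For $1\le j<|Q|$, pair the $j$-th lowest cell with the $(j+1)$-th lowest member of $Q$. Let $W$ be the part of the target that is not low, and let $Z$ be the low part of the partner. In the same way, this exchange frees $W$.

Each cell is a target at most once and a partner at most once, which gives the size bound. □

**Lemma 3.** *Every $(h,\phi)$ has a certificate.*

*Proof.* We use four stages, each consisting of an admissible move of size at most $B=8/d$. In each of the first three stages, we perform the construction below and its mirror image simultaneously.

**Stage 1: sort each column.** In column $x'$, let $P$ consist of the cells in which $h=1$ on at least half of the mass. Let $Q$ consist of the other cells, and put $j(x')=|Q|$. After applying Lemma 2, cell $i$ of this column is high if $i\ge j(x')+2$ and low if $i\le j(x')-1$.

**Stage 2: sort across columns.** For each $i$, consider the disjoint sets
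$$W_i=\{x':j(x')\le i-2\},\qquad Z_i=\{x':j(x')\ge i+1\}.$$
The block $I_i\times W_i$ is high, and $I_i\times Z_i$ is low. Choose an initial segment $L_i$ of the order such that
$$\mu(Z_i\cap L_i)=\mu(W_i\setminus L_i).$$
Such a segment exists. As the segment grows, the difference of the two sides passes from a nonpositive to a nonnegative value, either continuously or by the mass of one copy at a time.

Apply the row exchange on $I_i$ with $W=W_i\setminus L_i$ and $Z=Z_i\cap L_i$. It is admissible, has nonpositive price, and frees $I_i\times(W\cup Z)$. The sum over $i$ has size at most $2/d$. Now, whenever $i\notin\{j(x'),j(x')+1\}$, cell $i$ of column $x'$ is high if $x'\in L_i$ and low if $x'\notin L_i$.

**Stage 3: sort each column again.** Put $k(x')=|\{i:x'\notin L_i\}|$, which is nondecreasing in $x'$. By Stage 2, Lemma 2 applies with $|P|\ge m-k(x')-2$ and $|Q|\ge k(x')-2$. Afterwards, cell $i$ of column $x'$ is high if $i\ge k(x')+4$ and low if $i\le k(x')-3$.

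Write $i(x)$ for the index of the cell containing $x$, and define
$$S_1=\{(x,x'):i(x)\ge k(x')+4\},\qquad U_1=\{(x,x'):k(x')-2\le i(x)\le k(x')+3\}.$$
The set $S_1$ is a *staircase*: it is closed under raising $x$ and lowering $x'$. Its entries are high, and all entries outside $S_1\cup U_1$ are low. Each column of $U_1$ has mass at most $6/m$.

The mirror construction gives sets $S_2$ and $U_2$ with the same properties, except that each *row* of $U_2$ has mass at most $6/m$. Thus $S=S_1\cup S_2$ is a staircase of high entries. Let $H$ be the set of entries outside $S$ that are not low. Then
$$H\subseteq U_1\cap U_2.$$
This confinement in both directions is the source of the rate $1/m^2$.

**Stage 4: remove the remaining entries.** Let $\bar\phi_i$ be the mean of $\phi$ on $I_i$, and set $\bar\phi_i=0$ for $i\le0$.

In a column with $k=k(x')\ge4$, the whole cell $Z=I_{k-3}$ is low. For each of the at most six cells $I_i$ that meet $H$ in this column, let $W$ be the intersection, and apply one half of the column exchange for $(W,Z)$. This is admissible, and it frees $W$ because $\Omega(Z)\ge d$. Since $i-6\le k-3<i$, its contribution to the price in this column is
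$$(1-d)\int_W(\phi-\bar\phi_{k-3})\le\int_W(\phi-\bar\phi_{i-6}).$$
To the part of $H$ in columns with $k(x')\le3$, apply a deletion. There $i(x)\le6$, so the price per unit mass is at most $\phi(x)=\phi(x)-\bar\phi_{i(x)-6}$.

The function $\phi(x)-\bar\phi_{i(x)-6}$ is nonnegative, and $H\subseteq U_2$. The total price is therefore at most
$$\iint_{U_2}\big(\phi(x)-\bar\phi_{i(x)-6}\big)\le\frac6{m^2}\sum_{i=1}^m(\bar\phi_i-\bar\phi_{i-6})\le\frac{36}{m^2}.\tag{5}$$

We also trim $S$ along the diagonal. The cell boundaries, the segments $L_i$ and their mirror counterparts split $\mathcal X$ into consecutive intervals $J_1,\dots,J_r$ with $r\le3m$. The set $S$ is a union of blocks $J_a\times J_c$. Let $S_0$ be the union of those blocks of $S$ with $a\le c$, and apply a deletion to $S_0$. This is admissible. Its price is nonpositive, since a block with $a=c$ contributes zero and a block with $a<c$ contributes at most zero.

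Stage 4 has size at most $6/d+2\le B$. After it, $S\setminus S_0$ is high and its complement is low.

**The score.** The block $J_a\times J_c$ lies in $S\setminus S_0$ exactly when $c\le g(a)$, for a nondecreasing function $g$ with $0\le g(a)<a$. We represent this semiorder in the standard way (Scott and Suppes 1958). Choose $s_1<\dots<s_r$ successively so that
$$s_{g(a)}+\tau<s_a<s_{g(a)+1}+\tau,$$
where $s_0=-\infty$. If $g(a)+1=a$, the upper bound is automatic. Otherwise the choice is possible, because $s_{g(a)}<s_{g(a)+1}$ and, by induction, $s_{a-1}<s_{g(a-1)+1}+\tau\le s_{g(a)+1}+\tau$.

Let $f=s_a$ on $J_a$. Then $h_f=\mathbb I_{S\setminus S_0}$, so $h_f$ differs from $h$ only at free entries.

**The kernel.** Let $(\beta^{(l)},b^{(l)})$ be the move of Stage $l$, and set
$$(\beta,b)=\sum_{l=1}^4(B+1)^{4-l}\,(\beta^{(l)},b^{(l)}).$$
This move has size at most $(B+1)^4-1\le A$, and it satisfies (C2). The first three prices are nonpositive, so Eqn. (5) gives (C3).

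At an entry that is never freed, every term of $(2h-1)\beta$ is nonnegative. At an entry first freed in Stage $l$, the earlier terms are nonnegative, and hence
$$(2h-1)\beta\ge(B+1)^{4-l}-B\sum_{l'>l}(B+1)^{4-l'}=1.$$
This proves (C1). □

We can now prove the main result.

**Theorem 4.** *Let $d\in(0,1/2)$ and $n\ge2$, and suppose that $\mu$ is known. There is a randomized algorithm that, given any pairwise rule $h$, reads at most $n$ i.i.d. labeled examples in expectation and returns a score function $f$ satisfying, for every $\eta$ with $p\in(0,1)$,*
$$E\,R(f)\le R(h)+\frac{C_d}{p(1-p)\,n^2},\qquad C_d=148A^2\lambda^2=O\big((1-2d)^2d^{-10}\big).$$
*A version that never reads more than $n$ examples satisfies the same bound with $C_d$ replaced by $C_d'\ln^2n$, where $C_d'$ depends only on $d$. For fixed $d$ and a list of $N$ instances, the expected number of arithmetic operations is polynomial in $N$ and $n$.*

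*Proof.* Consider one round of Algorithm 1, with current rule $h$. Clipping does not increase the distance to $\eta$, so
$$\|\phi_{t+1}-\eta\|^2\le\|\phi_t-\eta\|^2-2\gamma\langle b_t,\eta-\phi_t\rangle+\gamma^2A^2.$$
Summing over $t$, and using $\|\phi_1-\eta\|^2\le1/4$ and (C3), we get
$$\frac1T\sum_{t=1}^T\langle b_t,\eta\rangle\le\frac{36}{m^2}+\frac1{8\gamma T}+\frac{\gamma A^2}2\le\frac{37}{m^2}.\tag{6}$$

Let $h'$ be the rule produced by Step 4. By (C1), an entry is flipped with probability $((2h-1)\beta_t-|h-h_{f_t}|)/A$, given $t$ and the batch. Therefore
$$A\,(h-E_\xi h')=\beta_t-(h-h_{f_t}).$$
Apply the linear functional $G$, and average over the batch and over $t$. By (C2) and Eqn. (6),
$$G(h)\le\frac1{A+1}E\,G(h_{f_t})+\frac A{A+1}E\,G(h')+\frac{37}{(A+1)m^2}.$$
The first two coefficients are exactly the probabilities of stopping and continuing. Gains of rules are bounded, so iterating over the rounds gives
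$$G(h)\le E\,G(h_f)+37/m^2\tag{7}$$
for the input $h$ and the output $f$.

The number of batches is geometric with mean $A$, so the expected number of examples is $A\lambda m$. If $n\ge A\lambda$, take $m=\lfloor n/(A\lambda)\rfloor\ge n/(2A\lambda)$, and apply Eqns. (1) and (7). If $n<A\lambda$, a constant score already satisfies the bound.

For the hard limit, note that the total number of examples has generating function
$$z\mapsto\frac1{A+1}+\frac A{A+1}\cdot\frac1{1+(A+1)\lambda m(1-z)}.$$
It therefore exceeds $n$ with probability at most $\exp(-n/(1+(A+1)\lambda m))$. Take the largest $m$ with $1+(A+1)\lambda m\le n/(2\ln n)$, and return a constant score if more than $n$ examples are requested. This changes the expected gain by at most $n^{-2}$. The finitely many $n$ for which no such $m\ge1$ exists are covered by enlarging $C_d'$.

On a list, every kernel is an $Nm\times Nm$ matrix, and Lemma 3 uses only sorting, counting and arithmetic. There are $T$ certificates per round and $A+1$ rounds in expectation. □

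**Remark:** The bound does not depend on the dimension of $\mathcal X$, the length of the list, or the complexity of $h$. The constant $C_d$ tends to zero as $d\to1/2$, in agreement with the label-free reduction of Ailon and Mohri (2008).

We next state the consequence for classification. Form a binary problem on $\mathcal X^2$ by presenting $(x^+,x^-)$ with label $+1$ or $(x^-,x^+)$ with label $-1$, each with probability $1/2$. For a classifier $\psi:\mathcal X^2\to\{-1,+1,\text{reject}\}$, let $L(\psi)$ be its probability of error plus $d$ times its probability of rejection.

**Corollary 5.** *Suppose that $\mu$ is known. Any classifier $\psi$ can be converted, using $n\ge2$ labeled examples in expectation, into a score $f$ with*
$$E\,R(f)\le L(\psi)+\frac{C_d}{p(1-p)n^2}.$$
*In particular, let $\mathcal F$ be a class of score functions whose comparisons $\mathbb I[g(x)>g(x')]$, $g\in\mathcal F$, have VC dimension $V\ge1$. With $n$ additional independent positive–negative pairs, one obtains a score $f$ with*
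$$E\,R(f)\le\inf_{g\in\mathcal F}\big(1-\mathrm{AUC}(g)\big)+O\Big(\frac{V\ln n}{(1-2d)n}\Big)+\frac{C_d}{p(1-p)n^2}.$$

*Proof.* Put $h_1(x,x')=\mathbb I[\psi(x,x')=+1]$ and $h_2(x,x')=\mathbb I[\psi(x',x)=-1]$. Expanding the definitions gives $L(\psi)=(R(h_1)+R(h_2))/2$. Apply Theorem 4 to one of these two rules, chosen by a fair coin.

For the second claim, the comparison classifier of $g$ has error $1-\mathrm{AUC}(g)$, with ties counted as one half. Theorem 2.1 of Bousquet and Zhivotovskiy (2021) applies to any binary class of VC dimension $V$. From $n$ examples, it produces $\psi$ such that, with probability $1-\delta$, $L(\psi)$ exceeds the best error in the class by $O\big((V\ln n+\ln(1/\delta))/((1-2d)n)\big)$. Take $\delta=1/n$. □

The following theorem shows that the rate in Theorem 4 is optimal. It allows the algorithm to choose each queried instance $x$ adaptively and to receive a fresh label that is positive with probability $\eta(x)$. Since $\mu$ is known, this includes i.i.d. sampling.

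**Theorem 6.** *For every $d\in(0,1/2)$, there is $c_d>0$ with the following property. For every $n\ge0$, there are a uniform distribution $\mu$ on a finite set and a strict partial order $h$ such that every algorithm making at most $n$ label queries in expectation has, for some $\eta$,*
$$E\,R(f)\ge R(h)+\frac{c_d}{(n+1)^2}.$$
*The class prior in this example lies in $[d,3/4]$.*

*Proof.* Let $v(u)=du/\omega(u)$. This function is increasing, $v(1/2)=d$, and
$$M(u,v(u'))=\big(d+(1-2d)v(u')\big)(u-u').\tag{8}$$
The numbers $M(1/2,1/2)$, $M(d,d)$ and $M(d,1/2)$ are negative. By continuity, there is $\delta=\delta(d)\in(0,1/4]$ such that $M(u,u')$, $M(v(u),v(u'))$ and $M(v(u),u')$ are at most $-\delta$ for all $u,u'\in[1/2,1/2+\delta]$. Set
$$K=\Big\lceil\frac{2^{12}(n+1)}{d(1-2d)^2}\Big\rceil,\qquad\theta^2=\frac{d^2\delta}{4K},\qquad w=(1-2d)\theta^2,\qquad u_k=\frac12+\frac{\delta k}K.$$

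The space consists of $K$ groups. Group $k$ has four points $x_k^e,z_k^e$, where $e=\pm1$. For a uniformly random $\sigma\in\{-1,+1\}^K$, let
$$\eta_\sigma(x_k^e)=u_k+e\theta\sigma_k,\qquad\eta_\sigma(z_k^e)=v(u_k)+e\theta\sigma_k.$$
Write $\eta_0$ for the unperturbed values, which lie in $[d,3/4]$. The perturbations cancel within each group, so $p\in[d,3/4]$. Let $h$ rank $x_k^e$ above $z_l^{e'}$ when $k>l$, or when $k=l$ and $e=e'$, and let it make no other assertion. This is a strict partial order.

*Every score disagrees with $h$ inside every group.* Agreement on the two entries $(x_k^e,z_k^e)$ forces $\sum_ef(x_k^e)-\sum_ef(z_k^e)>2\tau$. Agreement on the two entries $(x_k^e,z_k^{-e})$ forces the same quantity to be at most $2\tau$. Hence
$$\iint|h-h_f|\ge\frac K{(4K)^2}=\frac1{16K}.\tag{9}$$

*Disagreement is costly unless $\sigma$ is learned.* Take an entry $(x,x')$ whose points have groups $k,l$ and signs $e,e'$. Since $M$ is affine in each argument,
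$$M(\eta_\sigma(x),\eta_\sigma(x'))=M_0+\theta(a\sigma_k+a'\sigma_l),\qquad M_0=M(\eta_0(x),\eta_0(x'))+w\,ee'\sigma_k\sigma_l,$$
where $a,a'\in[-1,1]$ do not depend on $\sigma$. We claim that $(2h-1)M_0\ge w(1+|k-l|)$ for every $\sigma$. There are three cases:

- For $(x_k^e,z_k^{e'})$, we have $M_0=w\,ee'$.
- For $(x_k^e,z_l^{e'})$ with $k\ne l$, Eqn. (8) gives $(2h-1)M_0\ge d\delta|k-l|/K-w$, and $d\delta/K\ge4w$.
- For all other entries, $h=0$ and $-M_0\ge\delta-w\ge wK$.

Let $\mathcal T$ be the transcript of the algorithm, including its internal randomness, and put $t_k=\theta\,|E[\sigma_k\mid\mathcal T]|$. Using the claim and Eqn. (9),
$$\begin{aligned}E[G(h)-G(h_f)\mid\mathcal T]&\ge\iint|h-h_f|\,\big(w(1+|k-l|)-t_k-t_l\big)\\&\ge\frac w{32K}-\frac2{K^2}\sum_{k,l}\Big(t_k-\frac w4(1+|k-l|)\Big)_+\\&\ge\frac w{32K}-\frac8{wK^2}\sum_kt_k^2.\end{aligned}\tag{10}$$
The last step uses $\sum_{j\ge1}(t-j\epsilon)_+\le t^2/(2\epsilon)$, and the fact that each value of $|k-l|$ occurs at most twice for a given $k$.

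*The queries reveal little about $\sigma$.* At each point, the Kullback–Leibler divergence between the Bernoulli laws with means $\eta_\sigma$ and $\eta_0$ is at most $\theta^2/(\eta_0(1-\eta_0))\le4\theta^2/d$. The chain rule therefore bounds the mutual information by $I(\sigma;\mathcal T)\le4n\theta^2/d$. Pinsker's inequality and the independence of the $\sigma_k$ give
$$E\sum_kt_k^2\le2\theta^2\sum_kI(\sigma_k;\mathcal T)\le2\theta^2I(\sigma;\mathcal T)\le\frac{8nw^2}{d(1-2d)^2}.$$
Substituting into Eqn. (10) and using the choice of $K$,
$$E[G(h)-G(h_f)]\ge\frac w{64K}=\frac{(1-2d)d^2\delta}{256K^2}.$$
Some $\sigma$ attains at least this average, and Eqn. (1) finishes the proof. □

**Remark:** The input rule is already transitive, so the cost is not caused by cycles. Eqn. (9), and hence the theorem, also holds when the output assigns an interval to each instance and rejects overlapping intervals, as in Li and Engelhard (2026).

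Finally, we show that the rate $1/n^2$ requires information about $\mu$ beyond the labeled sample.

**Theorem 7.** *For every $d\in(0,1/2)$, there are $c_d'>0$ and a rule $h$ on four points with the following property. Every algorithm that receives only $h$ and $n\ge1$ i.i.d. labeled examples has $E\,R(f)\ge R(h)+c_d'n^{-3/2}$ for some distribution with $p=1/2$.*

*Proof.* Take points $x,x',z_1,z_2$, and let $h=1$ exactly at $(x,x')$, $(x,z_1)$ and $(z_1,x')$. Put $\epsilon=1/(4n)$ and $\theta=c/\sqrt n$, for a small $c=c(d)>0$. For $j=1,2$, let $\mathcal D_j$ give mass $\epsilon$ to $z_j$ and mass $(1-\epsilon)/2$ to each of $x$ and $x'$, with
$$\eta(z_j)=\frac12,\qquad\eta(x)=1-\eta(x')=1-d+(-1)^{j+1}\theta.$$
At the entries $(x,z_j)$ and $(z_j,x')$, the value of $M$ is $(-1)^{j+1}\theta/2$. For small $c$, it is positive at $(x,x')$ and negative at every other entry of the support. Thus $h$ is optimal under both distributions.

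If $f(x)-f(x')\le2\tau$, then $h_f$ omits $(x,z_1)$ or $(z_1,x')$. Otherwise, it includes $(x,z_2)$ or $(z_2,x')$. The first case loses gain at least $\epsilon(1-\epsilon)\theta/4$ under $\mathcal D_1$, and the second case loses at least as much under $\mathcal D_2$.

By coupling the instances and applying Pinsker's inequality to the labels, the laws of the two samples have total variation distance at most $n\epsilon+O_d(\theta\sqrt n)$. This is at most $1/2$ for small $c$. Under one of the two distributions, the loss therefore occurs with probability at least $1/4$. □

## Conclusion

When the instance distribution is known, a single score with a fixed reject threshold can match any pairwise rule up to an expected excess risk of order $1/n^2$, using $n$ labels in expectation. For a fixed reject cost and a class prior bounded away from $0$ and $1$, this order is optimal. AUC optimization with a reject option thus reduces to classification with a reject option in this setting, although, unlike ordinary AUC optimization, the reduction needs labels.

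Three questions remain open. Our constant $C_d$ is large, and a practical algorithm would need a smaller one. We do not know whether the factor $\ln^2n$ is necessary under a hard limit on labels. We have also not determined the optimal rate for an unknown instance distribution, where Theorem 7 gives only a lower bound.

## References

Abernethy, J.; Bartlett, P. L.; and Hazan, E. 2011. Blackwell approachability and no-regret learning are equivalent. In *Proceedings of the 24th Conference on Learning Theory*.

Ailon, N., and Mohri, M. 2008. An efficient reduction of ranking to classification. In *Proceedings of the 21st Conference on Learning Theory*.

Balcan, M.-F.; Bansal, N.; Beygelzimer, A.; Coppersmith, D.; Langford, J.; and Sorkin, G. B. 2008. Robust reductions from ranking to classification. *Machine Learning* 72:139–153.

Bartlett, P. L., and Wegkamp, M. H. 2008. Classification with a reject option using a hinge loss. *Journal of Machine Learning Research* 9:1823–1840.

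Bousquet, O., and Zhivotovskiy, N. 2021. Fast classification rates without standard margin assumptions. *Information and Inference* 10(4). arXiv:1910.12756.

Cheng, W.; Rademaker, M.; De Baets, B.; and Hüllermeier, E. 2010. Predicting partial orders: Ranking with abstention. In *Proceedings of ECML PKDD*, 215–230.

Chow, C. K. 1970. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory* 16(1):41–46.

Cortes, C.; DeSalvo, G.; and Mohri, M. 2016. Learning with rejection. In *Proceedings of the 27th International Conference on Algorithmic Learning Theory*, 67–82.

Dodis, Y.; Goldreich, O.; Lehman, E.; Raskhodnikova, S.; Ron, D.; and Samorodnitsky, A. 1999. Improved testing algorithms for monotonicity. In *Proceedings of RANDOM*, 97–108.

Ferrara, A.; Pugnana, A.; Bonchi, F.; and Ruggieri, S. 2025. Bounded-abstention pairwise learning to rank. arXiv:2505.23437.

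Herbei, R., and Wegkamp, M. H. 2006. Classification with reject option. *Canadian Journal of Statistics* 34(4):709–721.

Keane, M. S., and O'Brien, G. L. 1994. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4(2):213–219.

Li, Y., and Engelhard, M. M. 2026. Extending ROC analysis to uncertainty-aware risk prediction with an interval-based AUC (iAUC). arXiv:2602.04775.

Luce, R. D. 1956. Semiorders and a theory of utility discrimination. *Econometrica* 24(2):178–191.

Mao, A.; Mohri, M.; and Zhong, Y. 2023. Ranking with abstention. arXiv:2307.02035.

Scott, D., and Suppes, P. 1958. Foundational aspects of theories of measurement. *Journal of Symbolic Logic* 23(2):113–128.

Shen, S.-Q.; Yang, B.-B.; and Gao, W. 2020. AUC optimization with a reject option. In *Proceedings of the 34th AAAI Conference on Artificial Intelligence*.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, 928–936.
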